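# A SHORT PROOF OF THE CHARACTERIZATIONS OF WEAK SHARP MINIMA FOR CONVEX PROBLEMS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mordukhovich, Wang and Yao characterized weak sharp minima of convex constrained problems on complete connected finite-dimensional Riemannian manifolds, assuming a nonempty closed solution set and a sum rule for subdifferentials. We give a short proof of their characterizations under the same assumptions and with the same modulus. The main step is the mean value inequality, applied to one function that is linear in normal coordinates. It replaces the study of the distance function on which the earlier arguments rest. A single theorem covers global, bounded and local weak sharp minima. It also covers, with no curvature assumption, the two further characterizations that those authors proved on Hadamard manifolds.

**Key words.** Weak sharp minima, Riemannian manifolds, Geodesic convexity, Normal cones, Exact penalization

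**AMS subject classifications.** Primary 49J52; Secondary 90C25, 90C31

## 1. Introduction

The solution set $\bar S$ of a minimization problem is a set of *weak sharp minima* if the cost of a feasible point exceeds the optimal value by at least a fixed positive multiple of its distance to $\bar S$. The notion is due to Polyak [12] for a single minimizer and to Ferris [7] in general. Burke and Ferris [3] and Burke and Deng [2] characterized it for convex problems in linear spaces by means of directional derivatives, subdifferentials and normal cones.

Li, Mordukhovich, Wang and Yao [9] carried this theory over to Riemannian manifolds. Their main result [9, Theorem 4.6] is the equivalence of seven assertions, the first being global weak sharpness. They added two more assertions on Hadamard manifolds [9, Theorem 5.5], and they proved bounded and local versions of both theorems. Bento and Cruz Neto [1] used these results to prove finite termination of the proximal point method.

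The difficult direction is the necessity of the first-order conditions. In a linear space it follows from the formula

$$\partial d_{\bar S}(z)=\mathbb B\cap N_{\bar S}(z),\qquad z\in\bar S. \tag{1.1}$$

On a manifold $d_{\bar S}$ need not be convex, and three substitutes have been used.

- For general manifolds, [9] uses the fact that a short geodesic leaving $\bar S$ in a normal direction has its initial point as a nearest point. This fact is imported from [10, Theorem 3.2]. The resulting estimate is then dualized through support functions.
- For Hadamard manifolds, [9] proves (1.1) from the convexity of $d_{\bar S}$ and a comparison theorem for geodesic triangles.
- Karkhaneei and Mahdavi-Amiri [8] compare Riemannian and Euclidean distances in normal coordinates, using the curvature expansion of the metric. They then transfer the Fréchet version of (1.1) from linear spaces to arbitrary manifolds.

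The paper [8] is the closest later work that we know. It obtains necessary conditions, in Fréchet and contingent terms, for problems that may be nonconvex and infinite-dimensional. The observation that such conditions need no curvature assumption belongs to [8].

For the theorems of [9], none of the three substitutes is needed. Let $w$ be normal to $\bar S$ at $z$, with $\|w\|<\alpha$. Near $z$, the function $h=\langle w,\exp_z^{-1}(\cdot)\rangle$ is nonpositive on $\bar S$ and has gradient of norm at most $\alpha$. Hence

$$h\le \alpha\, d_{\bar S}\quad\text{near } z. \tag{1.2}$$

Since $h$ is linear along geodesics issuing from $z$, inequality (1.2) and weak sharpness show at once that $w$ is a subgradient of the constrained cost. The other necessary conditions follow by elementary geometry in the Euclidean space $T_zM$.

The ingredients are not new. The derivation of (1.2) is Clarke's exact penalization argument [4, Proposition 2.4.3]. The function $h$ appears in [9, Remark 3.6(a)], where it serves to compare two definitions of the normal cone. For a single sharp minimizer, stability under perturbations of small slope is a familiar theme; see [6]. Our sufficiency argument is the nearest point argument of [2, 3, 9]. The contribution here is to use (1.2) as the starting point, so that the rest of the earlier machinery can be dropped. No result of [8], [9] or [10] is used in our proofs.

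Section 2 records two facts of Euclidean convexity, and Section 3 contains the definitions and three short lemmas. The main theorem is proved in Section 4. Section 5 deduces its bounded and local forms, Section 6 discusses the qualification condition, and Section 7 compares the proofs.

## 2. Preliminaries in linear spaces

Let $E$ be a finite-dimensional Euclidean space. Cones are assumed to contain the origin. The polar of a cone $C\subset E$ is the closed convex cone
$$C^\circ:=\{w\in E\mid \langle w,v\rangle\le0\ \text{ for all } v\in C\},$$
and $d_C$ denotes the distance to $C$. We use two classical facts, from [11] and [13, Theorem 6.3] respectively.

**Proposition 2.1 (Orthogonal decomposition and interiors of convex sets).**

(a) *If $C\subset E$ is a convex cone, every $v\in E$ can be written uniquely as $v=u+n$ with $u\in\operatorname{cl}C$, $n\in C^\circ$ and $\langle u,n\rangle=0$. Moreover, $\|n\|=d_C(v)\le\|v\|$.*

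(b) *If $Q\subset E$ is convex, then $\operatorname{int}(\operatorname{cl}Q)=\operatorname{int}Q$.*

## 3. Auxiliary results on Riemannian manifolds

Throughout, $M$ is a complete connected finite-dimensional Riemannian manifold with distance $d$, and geodesics are parametrized on $[0,1]$. We write $\mathbf B(z,r)$ for the open metric ball, with $\mathbf B(z,\infty)=M$, and $\mathbb B_z$ for the closed unit ball of $T_zM$. For a nonempty set $D\subset M$, let $d_D(x)$ be the distance from $x$ to $D$, and let $P(x|D)$ be the set of points of $D$ nearest to $x$.

We need three textbook facts; see [5, Chapters 3 and 7].

- *The Hopf–Rinow theorem.* Any two points are joined by a minimizing geodesic, and closed bounded sets are compact. In particular, $P(x|D)\ne\emptyset$ when $D$ is closed.
- *Totally normal neighborhoods.* Each $z\in M$ has an open neighborhood $U_z$ such that any $p,q\in U_z$ are joined by exactly one minimizing geodesic, written $t\mapsto\exp_p(t\log_pq)$. The vector $\log_pq$ depends smoothly on $(p,q)$. We have $\log_z(\exp_zv)=v$ for small $v$, so the differential of $\log_z$ at $z$ is the identity.
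- *The Gauss lemma.* For $y\in U_z$, the gradient of $\frac12d^2(y,\cdot)$ at $z$ is $-\log_zy$.

The following definitions are those of [9]. A nonempty set $D$ is *weakly convex* if any two of its points are joined by some minimizing geodesic of $M$ that lies in $D$. For such a set, uniqueness gives

$$\exp_p(t\log_pq)\in D\qquad\text{for all } p,q\in D\cap U_z,\ t\in[0,1]. \tag{3.1}$$

The *tangent cone* $T_zD$ at $z\in D$ consists of the vectors $c'(0)$, where $c\colon[0,\varepsilon)\to D$ is a smooth curve with $c(0)=z$. The *normal cone* is $N_D(z):=(T_zD)^\circ$.

A function $f\colon M\to(-\infty,\infty]$ is *proper and convex* if $\operatorname{dom}f:=\{f<\infty\}$ is weakly convex and $f\circ\gamma$ is convex for every geodesic $\gamma$ in $\operatorname{dom}f$. For $z\in\operatorname{dom}f$, the *subdifferential* $\partial f(z)$ is the set of $w\in T_zM$ such that

$$\langle w,\gamma'(0)\rangle\le f(\gamma(1))-f(z)\quad\text{for every geodesic $\gamma$ in $\operatorname{dom}f$ with }\gamma(0)=z.$$

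It is closed and convex, being an intersection of half-spaces. The *directional derivative* is

$$f'(z;v):=\lim_{t\to0^+}\frac{f(\exp_ztv)-f(z)}{t}.$$

For small $t$, whenever this quotient is finite, the geodesic $s\mapsto\exp_z(stv)$ lies in $\operatorname{dom}f$ by (3.1). So for small $t$ the quotient is nondecreasing in $t$, and it is at least $\langle w,v\rangle$ for each $w\in\partial f(z)$. Thus the limit exists in $[-\infty,\infty]$, and for every cone $C\subset T_zM$ we have

$$\langle w,v\rangle\le f'(z;v)\qquad\text{for all } w\in\operatorname{cl}\big(\partial f(z)+C^\circ\big),\ v\in C. \tag{3.2}$$

The first lemma is the key step.

**Lemma 3.1 (A smooth minorant of the distance function).** *Let $D$ be closed and weakly convex, let $z\in D$, and let $w\in N_D(z)$ with $\|w\|<\alpha$. Then*
$$\langle w,\log_zx\rangle\le\alpha\,d_D(x)\qquad\text{for all $x$ near $z$.}$$

*Proof.* Put $h:=\langle w,\log_z(\cdot)\rangle$. Since $\operatorname{grad}h(z)=w$, there is $\rho>0$ such that $\mathbf B(z,2\rho)\subset U_z$ and $\|\operatorname{grad}h\|\le\alpha$ on this ball. Take $x\in\mathbf B(z,\rho)$ and $p\in P(x|D)$. Then $d(x,p)\le d(x,z)<\rho$, so a minimizing geodesic from $x$ to $p$ stays in $\mathbf B(z,2\rho)$. Hence $h(x)\le h(p)+\alpha\,d_D(x)$. Finally, $\log_zp\in T_zD$ by (3.1), so $h(p)\le0$. ∎

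The next two lemmas are known; see [14, p. 71] and [9, Proposition 3.4(i)]. We include proofs to keep the paper self-contained, following [9] for the second.

**Lemma 3.2 (Convexity of the tangent cone).** *If $D$ is weakly convex and $z\in D$, then the cone $T_zD$ is convex.*

*Proof.* The midpoint map $m(p,q):=\exp_p(\frac12\log_pq)$ is smooth on $U_z\times U_z$ and satisfies $m(p,q)=m(q,p)$ and $m(p,p)=p$. Its differential at $(z,z)$ is therefore $(a,b)\mapsto\frac12(a+b)$. Let $c_1,c_2$ be smooth curves in $D$ starting at $z$. By (3.1), the curve $m(c_1(t),c_2(t))$ lies in $D$ for small $t$. Hence $\frac12\big(c_1'(0)+c_2'(0)\big)\in T_zD$, and a cone closed under midpoints is convex. ∎

**Lemma 3.3 (Nearest points give normals).** *If $z\in P(x|D)$ and $\gamma$ is a minimizing geodesic from $z$ to $x$, then $\gamma'(0)\in N_D(z)$.*

*Proof.* Choose $s\in(0,1)$ with $y:=\gamma(s)\in U_z$. For $q\in D$,
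$$d(y,q)\ge d(x,q)-d(x,y)\ge d(x,z)-d(x,y)=d(y,z).$$
So $z$ minimizes $\frac12d^2(y,\cdot)$ on $D$. The gradient of this function at $z$ is $-\log_zy=-s\gamma'(0)$. Differentiating along any smooth curve $c$ in $D$ that starts at $z$ gives $\langle\gamma'(0),c'(0)\rangle\le0$. ∎

## 4. Weak sharp minima on Riemannian manifolds

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{4.1}$$

The *standing assumptions* are those of [9]:

- $f$ is proper and convex;
- $S$ and $S\cap\operatorname{dom}f$ are weakly convex;
- the solution set $\bar S$ is nonempty and closed.

Let $f_0$ equal $f$ on $S$ and $\infty$ elsewhere. It is proper and convex, with domain $S\cap\operatorname{dom}f$. The set $\bar S$ is weakly convex, because $f$ is convex along a minimizing geodesic in $\operatorname{dom}f_0$ joining two solutions. The *mild qualification condition* (MQC) at $z\in\bar S$ is

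$$\partial f_0(z)=\operatorname{cl}\big(\partial f(z)+N_S(z)\big). \tag{4.2}$$

**Definition 4.1 (Weak sharp minima).** For $\bar x\in\bar S$ and $\alpha>0$, consider the inequality

$$f(x)\ge f(\bar x)+\alpha\,d_{\bar S}(x), \tag{4.3}$$

which does not depend on the choice of $\bar x$.

(a) $\bar S$ is the set of *global weak sharp minima* with modulus $\alpha$ if (4.3) holds for all $x\in S$.

(b) $\bar S$ is the set of *boundedly weak sharp minima* if, for each bounded set $W$ meeting $\bar S$, (4.3) holds on $S\cap W$ with some $\alpha>0$.

(c) $\bar x$ is a *local weak sharp minimizer* with modulus $\alpha$ if (4.3) holds for all $x\in S$ near $\bar x$.

The assertions below are numbered as in [9, Theorems 4.6 and 5.5].

**Theorem 4.2 (Characterizations of weak sharp minima).** *Under the standing assumptions, let $\bar x\in\bar S$, $\alpha>0$ and $0<r\le\infty$. Suppose that the MQC holds at every point of $\bar S\cap\mathbf B(\bar x,r)$. Consider the following assertions "with radius $r$": (i) and (vii) are required for all $x\in S\cap\mathbf B(\bar x,r)$, and the others for all $z\in\bar S\cap\mathbf B(\bar x,r)$.*

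(i) $f(x)\ge f(\bar x)+\alpha\,d_{\bar S}(x)$.

(ii) $\alpha\mathbb B_z\subset\operatorname{cl}\big(\partial f(z)+N_S(z)+T_z\bar S\big)$.

(iii) $\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\operatorname{cl}\big(\partial f(z)+N_S(z)+T_z\bar S\big)$.

(iv) $\hat\alpha\mathbb B_z\subset\partial f(z)+\big(T_zS\cap N_{\bar S}(z)\big)^\circ$ *for all* $\hat\alpha\in(0,\alpha)$.

(v) $\hat\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\partial f(z)+\big(T_zS\cap N_{\bar S}(z)\big)^\circ$ *for all* $\hat\alpha\in(0,\alpha)$.

(vi) $f'(z;v)\ge\alpha\|v\|$ *for all* $v\in T_zS\cap N_{\bar S}(z)$.

(vii) $f'(z;\gamma'(0))\ge\alpha\,d_{\bar S}(x)$ *for every $z\in P(x|\bar S)$ and every minimizing geodesic $\gamma$ from $z$ to $x$ that lies in $S$.*

(viii) $\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\operatorname{cl}\big(\partial f(z)+N_S(z)\big)$.

(ix) $f'(z;v)\ge\alpha\,d_{T_z\bar S}(v)$ *for all* $v\in T_zS$.

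*If one of these assertions holds with radius $r$, then all of them hold with radius $r/2$. In particular, for $r=\infty$ each of them is equivalent to $\bar S$ being the set of global weak sharp minima with modulus $\alpha$.*

*Proof.* In Steps 1–4, fix $z\in\bar S\cap\mathbf B(\bar x,r)$ and write
$$T:=T_z\bar S,\qquad N:=T^\circ=N_{\bar S}(z),\qquad K:=T_zS\cap N,\qquad Q:=\partial f(z)+K^\circ .$$
The set $Q$ is convex, and $T$ is a convex cone by Lemma 3.2. Both $N_S(z)$ and $T$ lie in the convex cone $K^\circ$, so

$$\partial f(z)+N_S(z)+T\subset Q. \tag{4.4}$$

*Step 1: (i) ⟹ (viii).* Let $w\in N$ with $\|w\|<\alpha$, and let $\gamma$ be a geodesic in $\operatorname{dom}f_0$ with $\gamma(0)=z$. For small $t>0$ we have $\log_z\gamma(t)=t\gamma'(0)$ and $\gamma(t)\in S\cap\mathbf B(\bar x,r)$. Lemma 3.1, assertion (i) and convexity give, in this order,

$$t\langle w,\gamma'(0)\rangle\ \le\ \alpha\,d_{\bar S}(\gamma(t))\ \le\ f(\gamma(t))-f(z)\ \le\ t\big(f(\gamma(1))-f(z)\big). \tag{4.5}$$

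Thus $w\in\partial f_0(z)$. This set is closed, so it contains $\alpha\mathbb B_z\cap N$. By the MQC, this is (viii).

*Step 2: (viii) ⟹ (ii) ⟹ (iv).* Write $w\in\alpha\mathbb B_z$ as $u+n$ with $u\in\operatorname{cl}T$ and $n\in\alpha\mathbb B_z\cap N$, by Proposition 2.1(a). Applying (viii) to $n$ gives (ii). Next, (ii) and (4.4) give $\alpha\mathbb B_z\subset\operatorname{cl}Q$, and (iv) follows from Proposition 2.1(b). The implications (ii) ⟹ (iii) and (iv) ⟹ (v) are trivial.

*Step 3: (viii) ⟹ (ix) ⟹ (vi).* Decompose $v\in T_zS$ as $u+n$ in the same way. Put $w:=\alpha n/\|n\|$, or $w:=0$ if $n=0$. Then $w\in\alpha\mathbb B_z\cap N$, so (viii) and (3.2) with $C=T_zS$ yield
$$f'(z;v)\ge\langle w,v\rangle=\alpha\|n\|=\alpha\,d_T(v).$$
This is (ix). For $v\in N$ we have $n=v$ and $d_T(v)=\|v\|$, so (ix) implies (vi).

*Step 4: each of (iii) and (v) implies (vi).* The case $v=0$ is trivial, so let $0\neq v\in K$. Then $w:=\alpha v/\|v\|$ belongs to $\operatorname{cl}Q$. This follows from (iii) by (4.4), and from (v) by letting $\hat\alpha\uparrow\alpha$. Now (3.2) with $C=K$ gives $f'(z;v)\ge\langle w,v\rangle=\alpha\|v\|$.

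*Step 5: (vi) with radius $r$ implies (vii) with radius $r/2$.* Let $x\in S\cap\mathbf B(\bar x,r/2)$, and let $z$ and $\gamma$ be as in (vii). Then $d(z,\bar x)\le2d(x,\bar x)<r$. The vector $\gamma'(0)$ has norm $d_{\bar S}(x)$. It lies in $T_zS$ because $\gamma$ lies in $S$, and in $N_{\bar S}(z)$ by Lemma 3.3. Apply (vi) to it.

*Step 6: (vii) ⟹ (i).* We may assume that $f(x)<\infty$. Choose $z\in P(x|\bar S)$ and a minimizing geodesic $\gamma$ from $z$ to $x$ in $S\cap\operatorname{dom}f$. By convexity and (vii),
$$f(x)-f(\bar x)=f(\gamma(1))-f(\gamma(0))\ge f'(z;\gamma'(0))\ge\alpha\,d_{\bar S}(x).$$

Only Step 5 changes the radius. By the other steps, each assertion with radius $r$ implies (vi) with radius $r$. Steps 5 and 6 then give (vii) and (i) with radius $r/2$, and Steps 1–3 give the remaining assertions with that radius. ∎

For $r=\infty$, the equivalence of (i)–(vii) is [9, Theorem 4.6]. Their equivalence with (viii) and (ix) is [9, Theorem 5.5], now without the assumption that $M$ is a Hadamard manifold.

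## 5. Bounded and local weak sharp minima

The standing assumptions remain in force. Let (A) be any one of the assertions (ii)–(ix).

**Corollary 5.1 (Local weak sharp minimizers).** *Suppose that the MQC holds on a neighborhood of $\bar x$ in $\bar S$. Then $\bar x$ is a local weak sharp minimizer with modulus $\alpha$ if and only if (A) holds with this $\alpha$ for some radius $r>0$.*

*Proof.* Each assertion persists when $r$ decreases. Decrease $r$ until the MQC holds on $\bar S\cap\mathbf B(\bar x,r)$, and apply Theorem 4.2. ∎

For small $r$, the geodesic in (vii) automatically lies in $S$ by (3.1), so that requirement can be omitted in Corollary 5.1.

**Corollary 5.2 (Boundedly weak sharp minima).** *Suppose that the MQC holds on $\bar S$. The following are equivalent.*

(a) *$\bar S$ is the set of boundedly weak sharp minima.*

(b) *For every $\bar x\in\bar S$ and every finite $r>0$, assertion (A) holds with radius $r$ for some $\alpha>0$.*

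(c) *Every point of $\bar S$ is a local weak sharp minimizer with some modulus.*

*Proof.* Statement (a) says that (i) holds with every finite radius, with $\alpha$ depending on the ball. So (a) ⟺ (b) follows from Theorem 4.2 applied with radius $2r$. Clearly (a) implies (c).

Under (c), Corollary 5.1 shows that (vi) holds near each point of $\bar S$ with some modulus. Cover the compact set $\bar S\cap\operatorname{cl}\mathbf B(\bar x,r)$ by finitely many of these neighborhoods and take the least modulus. This gives (b) for assertion (vi), and hence (a). ∎

These two corollaries contain Theorems 4.7, 4.9, 5.6 and 5.7 and Corollaries 4.10, 4.11 and 5.8 of [9], again with no curvature assumption. Here we read $\partial f(z)$ in [9, (4.35)] and $v\in T_zS$ in [9, (5.16)], in agreement with the global and local statements of that paper.

## 6. The role of the qualification condition

The proof uses the MQC once, at the end of Step 1. Hence each of (ii)–(ix), with $r=\infty$, is sufficient for global weak sharpness even without it. A characterization in terms of $f_0$ also needs no such condition.

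**Corollary 6.1 (A criterion without the MQC).** *Under the standing assumptions, $\bar S$ is the set of global weak sharp minima with modulus $\alpha$ if and only if $\alpha\mathbb B_z\cap N_{\bar S}(z)\subset\partial f_0(z)$ for all $z\in\bar S$.*

*Proof.* Apply Theorem 4.2 with $(f_0,M)$ in place of $(f,S)$. The MQC holds for this pair, since $N_M(z)=\{0\}$ and $\partial f_0(z)$ is closed. ∎

The usual counterexample to the sum rule shows that the MQC cannot be omitted from Theorem 4.2 itself.

**Example 6.2 (A disc and a tangent line).** In $\mathbb R^2$, let $S$ be the closed unit disc centered at $(0,1)$. Let $f$ be $0$ on the horizontal axis and $\infty$ elsewhere. Then $\bar S=S\cap\operatorname{dom}f=\{0\}$, and (i) holds for every $\alpha$. The vector $v=(1,0)$ lies in $T_0S\cap N_{\bar S}(0)$ and $f'(0;v)=0$, so (vi) fails. Here $\partial f_0(0)=\mathbb R^2$, whereas $\partial f(0)+N_S(0)$ is the vertical axis.

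## 7. Concluding remarks

The table lists the tools of the earlier arguments and what takes their place.

| Earlier tool | Replacement |
|---|---|
| Converse projection theorem [10, Theorem 3.2], [9, Proposition 3.4(ii)] | Lemma 3.1 |
| Convexity of $d_{\bar S}$, triangle comparison and formula (1.1) on Hadamard manifolds [9, Section 5] | Lemma 3.1 |
| Two-sided distance comparison and the Fréchet subdifferential of the distance [8, Lemma 4.1, Theorem 4.1] | Lemma 3.1 |
| Sublinearity of $f'(z;\cdot)$, its lower semicontinuous hull and support function calculus [9, Propositions 2.1, 2.2, 3.8] | Inequality (3.2) and Proposition 2.1 |
| Approximation of tangent vectors by feasible geodesic directions [9, Proposition 3.5] | Not needed |
| Local Lipschitz continuity of projections [15], used in [9, Theorem 4.9] | The triangle inequality in Step 5 |

The saving comes from the order of the implications. The proof of Theorem 4.6 in [9] first derives an estimate for directional derivatives and then dualizes it. Here (4.5) produces subgradients directly, and the derivative estimates follow by taking inner products.

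The nonconvex and infinite-dimensional results of [8] lie outside our scope. We use convexity in (4.5) and Step 6, and finite dimension for nearest points and for Proposition 2.1(b).
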